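# A SHORT CONVERGENCE PROOF FOR THE FIXED POINT OPTIMIZATION ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Hai's convergence theorem for the equilibrium problem over the nonempty fixed point set of a firmly nonexpansive mapping in $\mathbb{R}^n$. As in that theorem, the bifunction is Hölder continuous and convex in its second variable, and the step sizes satisfy a summability condition. One inequality between distances shows that the iterates converge to a fixed point. A second inequality shows that this point solves the problem if the residual is asymptotically negligible compared with the step size. The proof uses no subdifferential calculus and no auxiliary convergence result. It also removes two hypotheses of the original theorem and weakens the condition on the relaxation parameters.

2020 Mathematics Subject Classification: 47H09, 65K15, 90C33.

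Keywords and phrases: equilibrium problem, fixed point optimization algorithm, firmly nonexpansive mapping, paracontraction.

## 1. Introduction

Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb{R}$ vanish on the diagonal. For $D\subset C$, the equilibrium problem [1] reads

$$\text{find } x^*\in D \text{ with } f(x^*,y)\ge 0 \text{ for every } y\in D. \qquad EP(f,D)$$

We write $Sol(f,D)$ for its solution set. Our concern is the case where $D$ is the fixed point set $Fix(T)$ of a firmly nonexpansive mapping $T:C\to C$.

Iiduka and Yamada [8] approached this case by a subgradient-type method. For variational inequalities, where $f(x,y)=\langle F(x),y-x\rangle$, Iiduka [7] introduced a fixed point optimization algorithm, which averages $x^k$ with $T(x^k-\lambda_kF(x^k))$. Hai [6] carried it over to $\tau$-Hölder continuous bifunctions that are convex in the second variable:

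$$\begin{cases} y^k=\operatorname{argmin}\left\{\lambda_k f(x^k,y)+\frac12\|y-x^k\|^2: y\in C\right\},\\ z^k=T(y^k),\\ x^{k+1}=\alpha_kx^k+(1-\alpha_k)z^k.\end{cases}\tag{1}$$

(The square is missing from the displayed algorithm in [6], but is present in the proof there.) The hypotheses of [6, Theorem 1] are

(i) $Sol(f,C)\ne\emptyset$;

(ii) $\Omega:=\{x\in Fix(T): f(x^k,x)\le 0 \text{ for all } k\ge k_0\}\neq\emptyset$ for some $k_0$;

(iii) $\limsup_{k}\alpha_k<1$ and $\sum_k\lambda_k^{1/(2-\tau)}<\infty$.

Its conclusions are that $\|x^k-x\|$ converges for each $x\in\Omega$, that $\{x^k\}$ and $\{z^k\}$ are bounded, that $\|x^k-z^k\|$ and $\|x^k-T(x^k)\|$ tend to zero, and that $\{x^k\}$ converges to a point of $Sol(f,Fix(T))$ if $\|x^k-z^k\|=o(\lambda_k)$.

The only earlier proof known to us is the original one. It starts from the subdifferential sum rule, derives four estimates for squared distances, and twice applies a lemma on real sequences. One could replace part of it by a theorem on inexact Krasnosel'skii-Mann iterations [2, 3], but that only moves the work into the quoted theorem.

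We give a direct argument. It works with distances instead of their squares, so the error made in passing from $x^k$ to $y^k$ produces no cross terms. It also proves convergence of the iterates first, so the residuals need no estimate of their own. Hypotheses (i) and (ii) are not used.

The ingredients have known sources. The bound on $\|y^k-x^k\|$ and the optimality inequality for $y^k$ occur in [6]. Identifying a cluster point as a fixed point through strict decrease of a distance is a classical device, found in Edelstein [4] and in Elsner, Koltracht and Neumann [5]. The treatment of summable errors is the quasi-Fejér argument; see [3] and, for unsquared distances, [2]. Using the monotonicity of $I-T$ and dividing by the step size is familiar from hierarchical fixed point problems [9]. Our contribution is to combine these ideas into a short proof that invokes none of the cited results.

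Section 2 records two consequences of firm nonexpansiveness. Section 3 contains the theorem and its proof, and Section 4 tests the hypotheses on two examples.

## 2. Mathematical Preliminaries

A real function $g$ on a subset of a Euclidean space is *$\tau$-Hölder continuous* with constant $Q>0$, where $\tau\in(0,1]$, if $|g(u)-g(v)|\le Q\|u-v\|^\tau$ throughout its domain.

A mapping $T:C\to C$ is *firmly nonexpansive* if $\|T(u)-T(v)\|^2\le\langle u-v,T(u)-T(v)\rangle$ for all $u,v\in C$. Expanding the second square below shows that this is the same as

$$\|T(u)-T(v)\|^2+\|(u-v)-(T(u)-T(v))\|^2\le\|u-v\|^2 .$$

In particular, $T$ is continuous. Taking $v=p\in Fix(T)$, we get, for every $u\in C$,

$$\|T(u)-p\|\le\|u-p\|,\quad\text{with equality only if } T(u)=u. \tag{2}$$

By (2) and the Cauchy-Schwarz inequality,

$$\langle T(u)-u,\,p-u\rangle=\|p-u\|^2-\langle p-T(u),\,p-u\rangle\ge0. \tag{3}$$

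## 3. Fixed Point Optimization Algorithm

The setting and the algorithm are those of [6].

**Assumption 1.**

(A1) The set $C\subset\mathbb{R}^n$ is nonempty, closed and convex.

(A2) The mapping $T:C\to C$ is firmly nonexpansive and has a fixed point.

(A3) The bifunction $f:C\times C\to\mathbb{R}$ is $\tau$-Hölder continuous with constant $Q$. For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.

**Problem 1.** Given Assumption 1, find a point of $Sol(f,Fix(T))$.

**Algorithm 1** (Hai [6]).

**Step 0.** Take $x^1\in C$, step sizes $\lambda_k>0$ and relaxation parameters $\alpha_k\in[0,1)$.

**Step 1.** For $k=1,2,\dots$, define $y^k$, $z^k$ and $x^{k+1}$ by (1).

By (A3), the function minimized in (1) is continuous, strictly convex and coercive. The iterates are therefore well defined, and they lie in $C$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$\sum_{k=1}^\infty(1-\alpha_k)=\infty,\qquad \sum_{k=1}^\infty\lambda_k^{\frac1{2-\tau}}<\infty .$$

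*Then the sequences $\{x^k\}$, $\{y^k\}$ and $\{z^k\}$ of Algorithm 1 converge to a common point $\hat x\in Fix(T)$. Moreover:*

(a) *$\lim_{k}\|x^k-x\|$ exists for every $x\in\mathbb{R}^n$, and $\{x^k\}$ and $\{z^k\}$ are bounded.*

(b) *$\|x^k-z^k\|\to0$ and $\|x^k-T(x^k)\|\to0$.*

(c) *If $\|x^k-z^k\|=o(\lambda_k)$, even only along a subsequence, then $\hat x\in Sol(f,Fix(T))$.*

**Proof.** Comparing the minimizer $y^k$ with the point $x^k$ in (1) gives

$$\tfrac12\|y^k-x^k\|^2\le\lambda_k\big(f(x^k,x^k)-f(x^k,y^k)\big)\le Q\lambda_k\|y^k-x^k\|^\tau .$$

Hence $\varepsilon_k:=\|y^k-x^k\|\le(2Q\lambda_k)^{1/(2-\tau)}$, and $\sum_k\varepsilon_k<\infty$.

Let $p\in Fix(T)$ and put $d_k:=\|y^k-p\|-\|z^k-p\|$, which is nonnegative by (2). Since $\|z^k-p\|\le\|x^k-p\|+\varepsilon_k-d_k$, we have

$$\begin{aligned}\|x^{k+1}-p\|&\le\alpha_k\|x^k-p\|+(1-\alpha_k)\|z^k-p\|\\&\le\|x^k-p\|+\varepsilon_k-(1-\alpha_k)d_k .\end{aligned}\tag{4}$$

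Summing (4) shows that $\{x^k\}$ is bounded and that $\sum_k(1-\alpha_k)d_k<\infty$. As $\sum_k(1-\alpha_k)=\infty$, there is a subsequence with $d_{k_i}\to0$ and $x^{k_i}\to\hat x\in C$. Then $y^{k_i}\to\hat x$ and $z^{k_i}\to T(\hat x)$, so $\|\hat x-p\|=\|T(\hat x)-p\|$. By (2), $\hat x\in Fix(T)$. We may therefore use (4) with $\hat x$ in place of $p$, which gives

$$\sup_{k\ge k_i}\|x^k-\hat x\|\le\|x^{k_i}-\hat x\|+\sum_{k\ge k_i}\varepsilon_k\longrightarrow0\qquad(i\to\infty).$$

Thus $x^k\to\hat x$. Consequently $y^k$, $z^k=T(y^k)$ and $T(x^k)$ also tend to $\hat x$, and (a) and (b) follow.

(c) Let $p\in Fix(T)$ and $t\in(0,1]$. Compare $y^k$ with the point $y^k+t(p-y^k)\in C$ in (1). Using the convexity of $f(x^k,\cdot)$ and dividing by $t$, we get

$$0\le\lambda_k\big(f(x^k,p)-f(x^k,y^k)\big)+\langle y^k-x^k,\,p-y^k\rangle+\tfrac t2\|p-y^k\|^2 .$$

Let $t\to0$, and add the inequality $0\le\langle z^k-y^k,\,p-y^k\rangle$, which is (3) at $u=y^k$. After division by $\lambda_k$,

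$$0\le f(x^k,p)-f(x^k,y^k)+\Big\langle\frac{z^k-x^k}{\lambda_k},\,p-y^k\Big\rangle .$$

Along the given subsequence, the right-hand side tends to $f(\hat x,p)-f(\hat x,\hat x)=f(\hat x,p)$. Hence $f(\hat x,p)\ge0$ for every $p\in Fix(T)$. □

**Remark 1.** The condition $\limsup_k\alpha_k<1$ implies $\sum_k(1-\alpha_k)=\infty$, and part (a) covers every $x\in\Omega$. So Theorem 1 contains the whole of [6, Theorem 1].

**Remark 2.** Firm nonexpansiveness enters only through the continuity of $T$ and property (2). The same proof therefore applies to any continuous $T:C\to C$ that has a fixed point and satisfies (2). Such mappings are the paracontractions of [5], taken with respect to the Euclidean norm.

## 4. Examples

In both examples, $n=1$ and $f(x,y)=y-x$, so (A3) holds with $\tau=1$.

**Example 1.** Theorem 1 can apply when both (i) and (ii) fail. Take $C=\mathbb{R}$, $T\equiv0$, $x^1=-1$, $\alpha_k=\frac12$ and $\lambda_k=k^{-2}$. Then $z^k=0$ and $x^k=-2^{1-k}$, so all the hypotheses of Theorem 1 hold, including that of (c). However, $Sol(f,\mathbb{R})$ is empty, and so is $\Omega$, because $f(x^k,0)>0$ for all $k$.

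**Example 2.** In part (c), $o(\lambda_k)$ cannot be replaced by $O(\lambda_k)$. Take $C=[0,\infty)$, $T=I$, $x^1=2$, $\alpha_k=0$ and $\lambda_k=2^{-k}$. Then $x^k=1+2^{1-k}$ and $|x^k-z^k|=\lambda_k$. The limit $\hat x=1$ is a fixed point but not a solution, since $f(1,0)=-1$.

## 5. Conclusion

Under Assumption 1 and the two conditions on the parameters in Theorem 1, Hai's algorithm converges to a fixed point of $T$. This follows from inequality (4) and compactness, with no assumption on $Sol(f,C)$ or $\Omega$. The residual condition in (c) is needed only to show that the limit solves the equilibrium problem, and Example 2 shows that it cannot simply be omitted.
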